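\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\tO}{\widetilde O}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\mom}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\req}{Re}

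\begin{document}

\begin{center}
\Large\textbf{Tight fusion frames with prescribed distances\\ for compressed sensing of quaternion and block signals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study tight fusion frames of $n$ subspaces of a fixed dimension $r$ in $\F^m$, where $\F$ is $\R$, $\mathbb C$ or $\HH$. Put $\beta=\dim_\R\F$ and $\gamma=m/(rn)$, and fix $\varepsilon>0$. We prove that if $2\beta r^2\gamma(1-\gamma)\geq1+\varepsilon$ and $n$ is large, then all $\binom n2$ block coherences can be prescribed exactly. Their squares need only have the row sums forced by tightness and lie within relative distance $(\log n)^{-K}$ of their mean, for an absolute constant $K$. The frame can be chosen to have the restricted isometry property of order proportional to $n$. The threshold is sharp: if $2\beta r^2\gamma(1-\gamma)\leq1-\varepsilon$ and $n$ is large, almost no prescription can be met. In particular, Grassmannians of fixed rank contain tight simplices for all large parameters that satisfy the dimension count with a fixed margin.
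\end{abstract}

\section{Introduction}

A signal with few nonzero entries can be recovered from a short vector of linear measurements when the measurement matrix has the restricted isometry property (RIP). If the entries are quaternions, colour values or other vectors of a fixed length, the columns of the matrix come in blocks. We therefore consider matrices
$$\Phi=(\Phi_1,\dots,\Phi_n)\in\F^{m\times rn},\qquad \Phi_i\in\F^{m\times r},\qquad \F\in\{\R,\mathbb C,\HH\},$$
and write $\beta=\dim_\R\F$ and $\gamma=m/(rn)\in(0,1)$. Such a matrix is a \emph{tight fusion frame} if $\Phi_i^*\Phi_i=I$ for all $i$ and $\Phi\Phi^*=\gamma^{-1}I$. Its \emph{block coherences} are the Frobenius norms $\|\Phi_i^*\Phi_j\|_F$, and $r-\|\Phi_i^*\Phi_j\|_F^2$ is the squared chordal distance between the ranges of $\Phi_i$ and $\Phi_j$. Tightness forces
\begin{equation}\label{mu}
\sum_{j\neq i}\|\Phi_i^*\Phi_j\|_F^2=(n-1)\mu^2,\qquad\text{where}\qquad \mu^2=\frac{r(1-\gamma)}{\gamma(n-1)}.
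\end{equation}
No family of $n$ subspaces of dimension $r$ has all coherences smaller than $\mu$ \cite{Welch,CHS}. A tight fusion frame with all coherences equal to $\mu$ is thus an optimal packing. It is called equichordal, or a tight simplex.

Bade\'nska and B{\l}aszczyk \cite{BB} showed that a real matrix with the RIP recovers sparse quaternion signals. They observed that quaternion matrices performed better in experiments, and proposed a search for good quaternion measurement matrices. They later treated quaternion Gaussian matrices \cite{BB2,BB3}. A Gaussian matrix has the RIP but offers no exact control of its coherences. Algebraic constructions offer such control for special patterns and sizes (see \cite{FMW,Waldron}), but the RIP is hard to establish for them \cite{BFMW}; see \cite{KM} for recent progress. We ask when a matrix with the RIP can have \emph{all} of its coherences chosen in advance.

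There are about $n^2/2$ coherences and about $\beta r^2\gamma(1-\gamma)n^2$ free parameters. The natural condition is therefore $2\beta r^2\gamma(1-\gamma)>1$. The closest earlier work is that of Cohn, Kumar and Minton \cite{CKM}, who identified this kind of count as the reason for the abundance of tight simplices in quaternionic projective spaces and real Grassmannians. They proved existence for finitely many parameters, with computer assistance, and left existence in all dimensions open.

Our main result, Theorem~\ref{main}, shows that the count gives the true threshold. Let $r$ and $\varepsilon>0$ be fixed and $n$ large. If $2\beta r^2\gamma(1-\gamma)\geq1+\varepsilon$, then every choice of squared coherences that satisfies \eqref{mu} and is within relative distance $(\log n)^{-K}$ of $\mu^2$ is realized exactly. The realizing frame has the RIP of order proportional to $n$, and it lies in a smooth family of the expected dimension. If $2\beta r^2\gamma(1-\gamma)\leq1-\varepsilon$, the realizable choices form a null set.

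This separates several ways of measuring a quaternion signal. A real matrix applied to each component, as in \cite{BB}, corresponds to $\F=\R$, $r=1$, and is always below the threshold. Quaternion matrices are above it when the redundancy $1/\gamma$ lies between $4\pm2\sqrt2$. General real measurements ($\F=\R$, $r=4$) are above it between $16\pm4\sqrt{14}$. For pure quaternions, which model colour images, we have $\F=\R$, $r=3$, and the endpoints are $9\pm3\sqrt7$.

The proof runs two coupled diffusions, one on a product of spheres and one on a Grassmannian, in directions nearly tangent to both. Their curvature draws them together. A second variation argument then turns the approximate intersection into an exact one. Walks confined to admissible subspaces come from discrepancy theory \cite{Bansal,LM}, and related uses of second derivatives appear in \cite{BVB,Subag}. We also use the passage from a Poincar\'e inequality to matrix concentration \cite{HT}, and the idea that small covariance produces freeness \cite{BBvH}.

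Section~2 sets up the two manifolds and some standard inequalities. Section~3 analyses the diffusion, and Section~4 proves two nondegeneracy properties of its endpoint. The main theorem is stated and proved in Section~5. Section~6 derives its consequences for packings and sparse recovery.

\section{Algebra of block matrices}

Put $d=\beta r^2$. Until Theorem~\ref{main} we assume that $n$ is large and
\begin{equation}\label{count}
2d\gamma(1-\gamma)\geq1+\varepsilon,
\end{equation}
which implies $d\geq3$. Positive constants $c,C$ depend only on $r$ and $\varepsilon$. Let $\ell=\log n$. We write $x\lesssim y$ or $x=\tO(y)$ if $|x|\leq\ell^{K'}y$ for an absolute constant $K'$ and all large $n$.

Let $\cH$ be the real Euclidean space of Hermitian $rn\times rn$ matrices over $\F$, with $\ip{A,B}=\req\tr(A^*B)$. The $r\times r$ blocks of $E\in\cH$ are denoted by $E_{ij}$. For a pair $e=\{i,j\}$, the subspace $\cH_e\cong\F^{r\times r}$ consists of the matrices supported on the blocks $(i,j)$ and $(j,i)$. The symbol $\|\cdot\|$ is the operator norm, $\|\cdot\|_{S_p}$ is the Schatten norm, and $G$ is a standard Gaussian vector. We use the normalized norms
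$$|E|_p=\Big(n^{-2}\sum_{i\neq j}\|E_{ij}\|_F^p\Big)^{1/p},\qquad \|E\|_p=n^{-1/2-1/p}\|E\|_{S_p},\qquad \tn E=\max(|E|_\infty,\|E\|_\infty).$$

An \emph{array} is a real symmetric $n\times n$ matrix $w$ with zero diagonal; $|w|_p$ is defined as above. The operator $D_w$ multiplies each block $E_{ij}$ by $w_{ij}$. Let $\cW$ be the space of arrays with zero row sums. It is an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. Every array has an orthogonal decomposition
$$w_{ij}=w^\circ_{ij}+u_i+u_j,\qquad w^\circ\in\cW,\quad u\in\R^n.$$
Write $|u|_p=(n^{-1}\sum|u_i|^p)^{1/p}$. The row sums of $w$ are $(n-2)u_i+\sum_ju_j$, so $|u|_p$ is at most $C$ times the same norm of the row averages of $w$. In particular $|w^\circ|_p\leq C|w|_p$.

Using the real representation of $\F$, we regard $\cH$ as a subspace of $\R^{N\times N}$, where $N=\beta rn$. This rescales the inner product by $\beta$ and affects only constants. Operators on $\cH$ are extended by zero to $\R^{N\times N}$, and $\Pi_0$ is the projection onto $\cH$. Their trace and Hilbert--Schmidt norm are $\Tr$ and $\|\cdot\|_{\HS}$. Left and right multiplication by $A$ are denoted by $L_A$ and $R_A$, and $J$ is the transposition. Note that $J\Pi_0=\Pi_0J=\Pi_0$.

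For a centred random $E\in\cH$ with covariance operator $\Sigma$, define the array $\pi(\Sigma)_{ij}=\E\|E_{ij}\|_F^2$ and the matrix $\sq(\Sigma)=\E E^2$. Extend both maps linearly to symmetric $\Sigma$. Then $\Tr(\Sigma D_w)=\sum w_{ij}\pi(\Sigma)_{ij}$ and $\Tr(\Sigma L_Y)=\ip{Y,\sq(\Sigma)}$ for matrices $Y$ over $\F$. Hence
\begin{equation}\label{pisq}
|\pi(\Sigma)|_\infty+n^{-1}\|\sq(\Sigma)\|\leq C\|\Sigma\|,\qquad \|\pi(\Sigma)\|_F+n^{-1/2}\|\sq(\Sigma)\|_F\leq C\|\Sigma\|_{\HS}.
\end{equation}

We need two known inequalities. First, if $p\geq2$ and $\mathsf n$ is either $|\cdot|_p$ or $\|\cdot\|_p$, then \cite{BCL}
\begin{equation}\label{smooth}
\mathsf n(x+y)^2\leq \mathsf n(x)^2+2\,\mathsf n(x)\,f_x(y)+(p-1)\,\mathsf n(y)^2,
\end{equation}
where $f_x$ is a norming functional of $x$. Second, let $B=\sum_jg_jB_j$ be a bilinear form on spaces of dimension polynomial in $n$, with independent standard Gaussian coefficients $g_j$. Its \emph{variance parameter} $v$ is given by
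$$v^2=\max\Big(\Big\|\sum B_jB_j^*\Big\|,\Big\|\sum B_j^*B_j\Big\|\Big)=\max\Big(\sup_{\|x\|=1}\E B(x,G)^2,\ \sup_{\|y\|=1}\E B(G,y)^2\Big),$$
with $G$ independent of the $g_j$. The noncommutative Khintchine inequality \cite{Tropp} states that $\E\|B\|^2\leq C\ell v^2$. It also holds for random signs in place of the $g_j$.

For an operator $A$ on $\cH$ let $\vartheta(A)=(\E\tn{AG}^2)^{1/2}$. This is a seminorm, and $\vartheta(AA')\leq\vartheta(A)\|A'\|$ by comparison of Gaussian covariances.

\begin{lemma}\label{tools}
\begin{enumerate}
\item[(a)] $\vartheta(A)^2\lesssim|\pi(AA^*)|_\infty+n^{-1}\|\sq(AA^*)\|\lesssim\|A\|^2$.
\item[(b)] If $W$ is a Brownian motion in $\cH$ and $A_s$ is bounded and adapted, then
$$\E\tn{\textstyle\int_0^tA_s\,dW_s}^2\lesssim\int_0^t\E\,\vartheta(A_s)^2\,ds.$$
\item[(c)] Let $f$ be a trilinear form on $\cH$ with
$$|f(x,y,z)|\leq C\min(\tn x\,\|y\|_F,\ \|x\|_F\tn y)\,\|z\|_F.$$
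If $\|A''\|\leq1$, then the expected norm of the form $(x,y)\mapsto f(Ax,A'y,A''G)$ is $\lesssim\vartheta(A)\|A'\|+\|A\|\vartheta(A')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the Gaussian maximal inequality, the Khintchine inequality and \eqref{pisq}. For (b), apply It\^o's formula and \eqref{smooth} with $p=\lceil\ell\rceil$, for which the $p$-norms and the $\infty$-norms are equivalent. For (c), take a unit vector $x$ and average first over $G$. This gives $\E f(Ax,A'G',A''G)^2\leq C\|A\|^2\vartheta(A')^2$. The other term of the variance parameter is bounded in the same way.
\end{proof}

Call an array $\rho$ \emph{admissible} if its row sums equal $n-1$. The \emph{pattern} of a tight fusion frame is the admissible array $\rho_{ij}=\mu^{-2}\|\Phi_i^*\Phi_j\|_F^2$. Put $\kappa^2=(n-1)/(r\gamma(1-\gamma))$, so that $\kappa\asymp\sqrt n$, and define
\begin{align*}
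\cT_\rho&=\{S\in\cH:\ S_{ii}=0,\ \|S_{ij}\|_F^2=\rho_{ij}\text{ for }i\neq j\},\\
\cG&=\{\kappa(P-\gamma I):\ P\in\cH\text{ is a projection of rank }m\}.
\end{align*}
We write $\cT$ when all $\rho_{ij}=1$. Since $\kappa\gamma\mu=1$, the Gram matrices of tight fusion frames with pattern $\rho$ are exactly the matrices $I+\mu X$ with $X\in\cT_\rho\cap\cG$.

For $X\in\cG$ let $U=2P-I$ and $b=\kappa(1-2\gamma)$. Then $X-\frac b2I=\frac\kappa2U$ and $X^2-bX=\frac{n-1}rI$. The projections onto the tangent spaces of $\cT_\rho$ at $S$ and of $\cG$ at $X$ are
$$(\Pi_1E)_{ij}=E_{ij}-\rho_{ij}^{-1}\ip{S_{ij},E_{ij}}S_{ij}\ \ (i\neq j),\quad(\Pi_1E)_{ii}=0,\qquad \Pi_2E=\tfrac12(E-UEU).$$
Geodesics with tangent velocity $E$ have accelerations
\begin{equation}\label{acc}
S''_{ij}=-\rho_{ij}^{-1}\|E_{ij}\|_F^2\,S_{ij},\qquad X''=-2\kappa^{-1}UE^2.
\end{equation}
Put $H=(\Pi_1+\Pi_2)/2$. The two manifolds are never transversal at a common point, for the following reason. For $u\in\R^n$ let $\hat u$ be the block diagonal matrix with blocks $u_iI_r$, and set
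$$Z_u=\hat uS+S\hat u-b\hat u,\qquad \cZ(S)=\{Z_u+tI:\ u\in\R^n,\ t\in\R\}.$$

\begin{lemma}\label{trivial}
Let $\rho$ be admissible with off-diagonal entries in $[\frac12,2]$. Let $S\in\cT_\rho$, $X\in\cG$ and $\Delta=X-S$. Then $\dim\cZ(S)=n+1$, and $Z=Z_u+tI$ satisfies $\|Z\|_F\geq c\sqrt n\|u\|$ and
$$\Pi_1Z=0,\qquad \Pi_2Z=-\Pi_2(\hat u\Delta+\Delta\hat u),\qquad \ip{Z,\Delta}=-\ip{\hat u,\Delta^2}.$$
\end{lemma}
\begin{proof}
The off-diagonal blocks of $Z$ are $(u_i+u_j)S_{ij}$. This gives the dimension, the norm bound and the first identity. The matrix $\hat uX+X\hat u-b\hat u=\frac\kappa2(\hat uU+U\hat u)$ commutes with $U$, which gives the second. Finally, $\tr\Delta=0$, and the diagonal blocks of both $X^2-bX$ and $S^2-bS$ have trace $n-1$. Pairing the difference $S\Delta+\Delta S-b\Delta+\Delta^2$ with $\hat u$ gives the third.
\end{proof}

\section{Asymptotic freeness along a coupled diffusion}

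Let $K_0$ be an absolute constant, much larger than the exponents hidden in $\lesssim$. Put
$$\sigma=\ell^{-K_0},\qquad \zeta=\sigma^{400},\qquad k=T=\lceil C_0\log\ell\rceil,$$
where $C_0=C_0(r,\varepsilon)$ is large. Let $t_i=\Tr\Pi_i/\dim\cH$ and $\theta=t_1+t_2-1$. Then
$$t_1=1-1/d+O(1/n),\qquad t_2=2\gamma(1-\gamma)+O(1/n),$$
so \eqref{count} says that $\theta\geq c$.

On $\cT\times\cG$ define $A_i=\Pi_iH^k\Pi_1$ for $i=1,2$. Consider the diffusion $\xi_t=(S_t,X_t)$ given by
\begin{equation}\label{sde}
dS=A_1\,dW-\tfrac12D_{\pi(A_1A_1^*)}S\,dt,\qquad dX=A_2\,dW-\kappa^{-1}U\sq(A_2A_2^*)\,dt.
\end{equation}
Both equations use the same Brownian motion $W$, and $S_0,X_0$ are independent and uniformly distributed. The coefficients are smooth, and by \eqref{acc} the process stays on $\cT\times\cG$.

Let $\cU$ be the group generated by block diagonal unitary matrices and permutations of the blocks. It acts by conjugation. The coefficients of \eqref{sde} are equivariant, so the law of $\xi_t$ is $\cU$-invariant.

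Below, $\partial$ is the derivative in a standard Gaussian direction tangent to $\cT\times\cG$. Let $h$ be the least odd integer above $\ell$, and let $\mom Y=(\E|Y(\xi_t)|^{2h})^{1/2h}$. The next lemma follows the argument of \cite{HT}.

\begin{lemma}\label{conc}
Let $t\leq T$. Let $B(\xi)$ be a smooth family of bilinear forms on spaces of dimension polynomial in $n$, and let $v(\xi)$ be the variance parameter of $\partial B$. Then
$$\mom{\,\|B-\E B\|\,}\leq e^{Ck^3}\mom v.$$
\end{lemma}
\begin{proof}
The initial law satisfies a Poincar\'e inequality with constant $C$. For $\cT$ this is tensorization. The manifold $\cG$ is a $2\kappa$-Lipschitz image of $SO(rn)$, $SU(rn)$ or $Sp(rn)$, whose Ricci curvature is at least $cn$, so the Lichnerowicz bound applies \cite{BGL}.

The maps $\xi\mapsto\Pi_i$ are $C$-Lipschitz from the Frobenius norm to the Hilbert--Schmidt norm. By \eqref{pisq}, all coefficients of \eqref{sde} are $Ck$-Lipschitz in the same sense. Synchronous coupling and Gronwall's inequality then give $|\nabla P_sf|^2\leq e^{Ck^2s}P_s|\nabla f|^2$ for the semigroup $P_s$. By It\^o's formula,
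$$\operatorname{Var}f(\xi_t)\leq\operatorname{Var}P_tf(\xi_0)+2\int_0^t\E|\nabla P_{t-s}f(\xi_s)|^2ds\leq e^{Ck^3}\E|\nabla f(\xi_t)|^2.$$

After dilation we may assume that $B$ is a symmetric matrix. Put $M=B(\xi)-B(\xi')$ for independent copies $\xi,\xi'$ of $\xi_t$. Since $h$ is odd, $\E M^h=0$. Apply the Poincar\'e inequality to the entries of $M^h$, and use $\big(\frac{x^h-y^h}{x-y}\big)^2\leq\frac{h^2}2(x^{2h-2}+y^{2h-2})$. We obtain
$$\E\tr M^{2h}\leq e^{Ck^3}h^2\,\E\big[(v(\xi)^2+v(\xi')^2)\tr M^{2h-2}\big].$$
H\"older's and Jensen's inequalities finish the proof.
\end{proof}

Put $a_i=\Pi_i-t_i\Pi_0$. A \emph{word} is an alternating product of $a_1$ and $a_2$; the empty word is $\Pi_0$. A word $\omega$ has \emph{type} $(i,j)$ if $a_i\omega a_j$ is alternating. Let $\cA_1=\bigoplus_e\operatorname{End}(\cH_e)$ and $\cA_2=\{L_A:A\in\R^{N\times N}\}$, with the Hilbert--Schmidt norm.

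For $e=\{i,j\}$, the unitary groups of the $i$th and $j$th blocks act on $\operatorname{End}(\cH_e)$. Let $\mathcal E_e$ be the set of operators whose average over each of these two groups is zero, and put
$$\cQ=\{D_g:g\in\cW\}\oplus\bigoplus_e\mathcal E_e\subset\cA_1.$$
Under the block diagonal subgroup of $\cU$, no two of these summands have a common irreducible constituent. Permutations are transitive on the pairs $e$ and irreducible on $\cW$. Hence every nonzero $\cU$-invariant subspace of $\cQ$ has dimension at least $n(n-3)/2$.

\begin{lemma}\label{words}
Let $t\leq T$ and $\eta=n^{-2/5}$. With probability at least $1-n^{-10}$, the following hold at $\xi_t$ for all words of length at most $3k$ and for $B\in\{I,U\}$.
\begin{enumerate}
\item[(a)] If $\omega$ has type $(1,1)$, its blocks $\omega_{ef}\colon\cH_f\to\cH_e$ have norm at most $\eta$.
\item[(b)] If $\omega$ has type $(2,2)$, then for all $A,A'$
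$$|\Tr(\omega L_AR_{A'})|\leq\eta n\|A\|_F\|A'\|_F,\qquad|\Tr(\omega L_AR_B)|\leq\eta n\|A\|_{S_1}.$$
\item[(c)] Let $\omega,\omega'$ have types $(j,1)$ and $(1,j)$, and take $B=I$ if $j=1$. Then for all $Q\in\cQ$ and $Q'\in\cA_j$
$$|\Tr(\omega Q\omega'Q'R_B)|\leq\eta\|Q\|_{\HS}\|Q'\|_{\HS}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Xi_i,\Xi'_j$ be independent standard Gaussian elements of $\cA_i,\cA_j$. Thus $\Xi_2=N^{-1/2}L_G$. Define the seminorms
$$\Lambda_{ij}(\omega)^2=\sup_{\|M\|_{\HS}\leq1}\E\Tr(\Xi_i\,\omega\,\Xi'_jM)^2.$$
Computing the variances gives
\begin{equation}\label{Lam}
\begin{gathered}
\Lambda_{11}(\omega)=\max_{e,f}\|\omega_{ef}\|_{\HS},\qquad \Lambda_{21}(\omega)=\Lambda_{12}(\omega^*)\leq Cn^{-1/2}\|\omega\|,\\
\Lambda_{22}(\omega)=N^{-1}\sup_{\|A\|_F,\|A'\|_F\leq1}\Tr(\omega L_AR_{A'}).
\end{gathered}
\end{equation}
For the mixed bound, the variance is the sum of $\E\ip{M^*y,\Xi_2\omega x}^2\leq N^{-1}\|M^*y\|_F^2\|\omega\|^2$ over pairs $x,y$ of basis vectors of a common $\cH_e$.

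For the last formula, write $\omega=\sum s_lL_{A_l}R_{B_l}$ with orthonormal bases $(A_l)$ and $(B_l)$, and write $M^*=\sum L_{M_l}R_{B_l}$. The trace equals $N^{-1}\sum s_l\ip{GA_lG',M_l}$, and its variance is $N^{-2}\sum s_l^2\|M_l\|_F^2$.

Let $\Lambda_{<s}$ be the sum of $\Lambda_{ij}(\omega)$ over all words of length less than $s$ and their types $(i,j)$. The derivative $\partial a_1$ is a Gaussian element of $\cA_1$ with covariance at most $C$. Also $\partial a_2=-\Pi_0L_{\partial U}R_U\Pi_0$, where $L_{\partial U}$ is a Gaussian element of $\cA_2$ with covariance at most $C$. In a word of type $(i,j)$, the prefix before a letter $a_l$ has type $(i,l)$. The product rule therefore gives, for $\omega$ of length $s$ and type $(i,j)$,
\begin{equation}\label{key}
\E\Tr(\Xi_i\,\partial\omega\,M)^2+\E\Tr(\partial\omega\,\Xi_jM)^2\leq C\Lambda_{<s}^2\|M\|_{\HS}^2.
\end{equation}
The expectation here is over the Gaussian variables only, and the second term is bounded by taking adjoints.

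We claim that
\begin{equation}\label{induct}
\mom{\Lambda_{<s}}\leq e^{Ck^3s}n^{-1/2}\qquad\text{for } s\leq3k+1.
\end{equation}
By \eqref{Lam} only words $\omega$ of type $(i,i)$ need to be considered. Let $\omega$ have length $s$.

We first bound the fluctuations. For $i=1$, apply Lemma~\ref{conc} to the diagonal matrix that lists the entries of all blocks $\omega_{ef}$, and use \eqref{key} with $M$ of rank one. For $i=2$, apply it to the form $N^{-1}\Tr(\omega L_AR_{A'})$. If $A$ is Gaussian we use \eqref{key} with $M=N^{-1/2}R_{A'}$, and conjugation by $J$ exchanges the roles of $A$ and $A'$. In both cases
$$\mom{\Lambda_{ii}(\omega-\E\omega)}\leq e^{Ck^3}\mom{\Lambda_{<s}}.$$

Next, $\E\omega$ commutes with $\cU$. Sign changes show that it preserves each $\cH_e$ and the space of block diagonal matrices, which has dimension $O(n)$. The stabilizer of $e$ acts on $\F^{r\times r}$ by unitary multiplications on both sides and by $x\mapsto x^*$, so its commutant is $\R$. Thus $\E\omega$ is one real scalar on $\bigoplus_e\cH_e$, and
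$$\Lambda_{ii}(\E\omega)\leq Cn^{-2}|\E\Tr\omega|+Cn^{-1/2}.$$
If $s=1$, the trace is zero. Otherwise $\omega=a_l\omega'a_l$ with $\omega'$ of type $(l,l)$, and $\Tr\omega=\Tr(a_l^2\omega')$. For $l=1$ the operator $a_l^2$ preserves every $\cH_e$. For $l=2$ it acts on $\cH$ as a combination of $L_IR_I$ and $L_UR_U$. In both cases \eqref{Lam} gives $n^{-2}|\Tr\omega|\leq C\Lambda_{ll}(\omega')+C/n$. This proves \eqref{induct} by induction.

Since $e^{Ck^4}=n^{o(1)}$ and $h>\log n$, Markov's inequality gives (a) and the first part of (b). In the rest of the proof, \emph{small} means that $\mom{\cdot}$ is at most $n^{-1/2+o(1)}$.

For the second part of (b), consider the form $N^{-1}\Tr(\omega L_{xy^\top}R_B)$ on $\R^N\times\R^N$. If $x$ is Gaussian and $y$ is a unit vector, then $L_{xy^\top}$ has the law of $\sqrt N\,\Xi_2L_{yy^\top}$. The derivative of $\omega$ is thus controlled by \eqref{key} with $M=N^{-1/2}L_{yy^\top}R_B$, which has Hilbert--Schmidt norm one. The case of Gaussian $y$ is the same. The derivative of $B=U$ contributes at most $C\Lambda_{22}(\omega)$ to the variance parameter. So the fluctuation of the form is small.

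The mean of this form is a matrix commuting with $\cU$, hence block diagonal with $n$ equal blocks. Its Frobenius norm is at most $\sqrt N\,\E\Lambda_{22}(\omega)$, so its operator norm is small too. The singular value decomposition of $A$ completes (b).

For (c), consider the form $B'(Q,Q')=\Tr(\omega Q\omega'Q'R_B)$ on $\cA_1\times\cA_j$. Since $R_B$ commutes with $Q'$, both words are cyclically adjacent to both arguments. Their derivatives are therefore controlled by \eqref{key}. Consider the derivative of $B=U$. If $Q$ is Gaussian, the identity $R_{\partial U}\omega=JL_{\partial U}\omega$ bounds it by $C\Lambda_{21}(\omega)$. If $Q'$ is Gaussian, we use $\E\Tr(M\Xi_2R_{\partial U})^2\leq Cn^{-2}\|M\|_{\HS}^2$. So $\|B'-\E B'\|$ is small.

Finally, the Hilbert--Schmidt norm of $B'$ is at most $N\Lambda_{j1}(\omega)$. The form $\E B'$ is $\cU$-invariant, so every singular value of its restriction to $\cQ\times\cA_j$ has multiplicity at least $n(n-3)/2$. The norm of this restriction is therefore small.
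\end{proof}

We now define the operators that will change individual coherences. If $r=1$, let $\Theta_e$ be the restriction of $\Pi_1$ to $\cH_e$. If $r\geq2$, choose measurably a singular value decomposition of $S_{ij}$, and let $\Theta_e$ project onto the matrices with zero diagonal in these bases. In both cases $\Theta_e\leq\Pi_1$. Put
$$Q_g=\bigoplus_eg_e\Theta_e.$$
A vector $E\in\F^{r\times r}$ with covariance $\Theta_e$ has scalar $\E EE^*$ and $\E E^*E$. The average of $\Theta_e$ over right unitary multiplications is a left multiplication by a multiple of $\E EE^*$, so it is a scalar. The same holds on the other side. Consequently $Q_g\in\cQ$ for $g\in\cW$.

\begin{lemma}\label{regular}
Let $\nu=\theta d/4$ and $t\leq T$. With probability at least $1-n^{-10}$, the point $\xi_t$ has the following properties.
\begin{enumerate}
\item[(a)] $\pi(A_1A_1^*)_{ij}=2\nu+O(\zeta)$ for $i\neq j$, and $\|\kappa^{-1}U\sq(A_2A_2^*)-\nu X\|_\infty\leq C\zeta$.
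\item[(b)] Each of $A_1-A_2$, $(1-H)^k$, $A_1^*(\Pi_1-\Pi_2)$ and $\Pi_iH^k(1-H)$ has $\vartheta\lesssim\zeta$.
\item[(c)] If $B\in\cH$ has trace zero, then $\E\|[B,A_2G]\|_F^2\geq cn\|B\|_F^2$. If $B$ is also block diagonal, then $\|[B,S]\|_F^2\geq cn\|B\|_F^2$.
\item[(d)] There is $c_*\in[c,C]$ such that, for $g\in\cW$ and $i=1,2$,
$$\|\pi(A_1Q_gA_1^*)-c_*g\|_F+n^{-1/2}\|\sq(A_iQ_gA_i^*)\|_F\leq n^{-1/3}\|g\|_F.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_1,p_2$ be free projections of traces $t_1,t_2$, with respect to a trace $\tau$. Since $\theta>0$, the known law of two free projections \cite{VDN} gives
$$\|(1-p_1)(1-p_2)\|=\sqrt{t_1(1-t_2)}+\sqrt{t_2(1-t_1)}\leq\sqrt{1-\theta^2}.$$
Hence $h_0=(p_1+p_2)/2$ has spectrum in $[c,1-c]\cup\{1\}$. Its spectral projection at $1$ is $p_1\wedge p_2$, of trace $\theta$. For large $C_0$, both $\|h_0^k-p_1\wedge p_2\|$ and $\|(1-h_0)^k\|$ are at most $\zeta$.

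Every polynomial $F$ in $\Pi_1,\Pi_2$ used below expands into words of length at most $3k$. The absolute values of the coefficients sum to at most $C^k=n^{o(1)}$. Nonempty words have trace zero in the free model. So for each $i$,
\begin{equation}\label{expand}
F=\frac{\tau(Fp_i)}{t_i}\Pi_i+\frac{\tau(F(1-p_i))}{1-t_i}(1-\Pi_i)+F_i,
\end{equation}
where $\tau$ is evaluated at $p_1,p_2$. The remainder $F_i$ is a combination of terms $a_i^x\omega a_i^y$ with $x,y\in\{0,1\}$ and $\omega$ of type $(i,i)$.

Assume the conclusions of Lemma~\ref{words}. The blocks of $F_1$ are at most $n^{-1/3}$. Since $a_2$ acts as a combination of $1$ and $L_UR_U$, the operator $F_2$ satisfies the bounds of Lemma~\ref{words}(b) with $n^{-1/3}$ in place of $\eta$. In particular $\|\sq(F_2)\|\leq Cn^{2/3}$ when $F$ is symmetric.

For (a), take $F=A_iA_i^*$. The main term of \eqref{expand} is $(\theta/t_i+O(\zeta))\Pi_i$. It remains to use
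$$\pi(\Pi_1)_{ij}=\frac{d-1}2,\qquad \sq(\Pi_2)=\frac\beta2\big((rn-m)P+m(I-P)\big),\qquad U\sq(\Pi_2)=\frac{\beta rn}{2\kappa}X.$$
For (b), each listed operator $A$ has $\tau(AA^*)\leq C\zeta^2$. Apply \eqref{expand} to $AA^*$ and use Lemma~\ref{tools}(a).

For (c), we first check that $\E\|[B,\Pi_2G]\|_F^2\geq cn\|B\|_F^2$. Write $B$ and $\Pi_2G$ in block form with respect to $P$, and let $G_{12}$ be the upper right block of $\Pi_2G$. Two blocks of the commutator are
$$B_{11}G_{12}-G_{12}B_{22}\qquad\text{and}\qquad B_{12}G_{12}^*-G_{12}B_{12}^*.$$
The mean square of the first is a multiple of $\sum(x-y)^2$, taken over the eigenvalues $x$ of $B_{11}$ and $y$ of $B_{22}$. As $\tr B=0$, this is at least $cn(\|B_{11}\|_F^2+\|B_{22}\|_F^2)$. The off-diagonal entries of the second contribute at least $cn\|B_{12}\|_F^2$.

Now pair \eqref{expand}, for $i=2$, with $(L_B-R_B)^2=L_{B^2}+R_{B^2}-2L_BR_B$. The remainder contributes $O(n^{2/3}\|B\|_F^2)$. The choice $F=A_2A_2^*$ gives the first claim of (c). The choice $F=1-\Pi_1$ gives the second, because for block diagonal $B$
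$$\E\|[B,(1-\Pi_1)G]\|_F^2=\tfrac12\|[B,S]\|_F^2+O(\|B\|_F^2).$$

For (d), write $A_1=c_1\Pi_1+\sum c_\omega\Pi_1\omega\Pi_1$ with words of type $(1,1)$ and $c_1=\theta/t_1+O(\zeta)$. Expand $\Tr(A_1Q_gA_1^*D_w)$ accordingly. The main term is $c_*\sum g_{ij}w_{ij}$, where $c_*=\frac12c_1^2\operatorname{rank}\Theta_e$. Terms with one word are bounded by Lemma~\ref{words}(a). Terms with two words are bounded by Lemma~\ref{words}(c) with $Q'=\Pi_1D_w$.

Similarly, $A_i$ is a combination of terms $a_2^x\omega\Pi_1$ with $\omega$ of type $(2,1)$. So $\Tr(A_iQ_gA_i^*L_Y)$ is a combination of terms $\Tr(\omega Q_g\omega'L_{Y'}R_B)$ with $\|Y'\|_F=\|Y\|_F$, and Lemma~\ref{words}(c) applies again.
\end{proof}

A vector $x\in(\F^r)^n$ is called \emph{$s$-sparse} if at most $s$ of its $n$ blocks are nonzero. In the next lemma and in Section~4, symbols without a time index refer to the time $T-\sigma^2$. We also put $G=(W_T-W_{T-\sigma^2})/\sigma$ and $E_i=A_iG$.

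\begin{lemma}\label{approach}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(a)] For $t\in\{T-\sigma^2,T\}$ we have $X_t-S_t=Y_1+Y_2$, where $Y_1$ has zero diagonal blocks and $|Y_1|_\infty+\|Y_2\|_\infty\lesssim\zeta$.
\item[(b)] $|x^*X_Tx|\leq C\sqrt{s\log(en/s)}+\sigma\sqrt n$ for all $1\leq s\leq n$ and all $s$-sparse unit vectors $x$.
\item[(c)] $|S_T-S-\sigma E_1|_\infty+\|X_T-X-\sigma E_2\|_\infty\lesssim\sigma^2$. Moreover $\tn G+\tn{E_i}\lesssim1$ and $\tn{E_1-E_2}\lesssim\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{regular}(a), the drifts in \eqref{sde} are $-\nu S_t$ and $-\nu X_t$, up to errors whose means are $O(\zeta)$ in $|\cdot|_\infty$ and $\|\cdot\|_\infty$ respectively. For large $C_0$ we have $e^{-\nu(T-1)}\leq\zeta$. Variation of constants shows that, up to errors of these two kinds,
$$S_t=\int_0^te^{-\nu(t-s)}A_1(\xi_s)\,dW_s,\qquad X_t=\int_0^te^{-\nu(t-s)}A_2(\xi_s)\,dW_s.$$
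By Lemmas \ref{tools}(b) and \ref{regular}(b), the difference of the integrals is $\tO(\zeta)$ in $\tn\cdot$. Markov's inequality gives (a).

The pairing of the second integral with $xx^*$ has quadratic variation at most $1/(2\nu)$, hence tails at most $2e^{-\nu y^2}$. A union bound over $\frac14$-nets, with at most $\binom ns9^{\beta rs}$ points for each $s$, gives (b).

For (c), let $t\in[T-\sigma^2,T]$. By Lemma~\ref{tools}, the distance $|S_t-S|_\infty+\|X_t-X\|_\infty$ has mean square $\tO(\sigma^2)$. The norm $\|A_i(\xi_t)-A_i\|$ is at most $Ck$ times this distance. A second use of Lemma~\ref{tools}(b), together with the boundedness of the drifts, gives the first estimate. The others follow from Lemmas \ref{tools}(a) and \ref{regular}(b).
\end{proof}

\section{Spectral gap and null space property}

The last increment of the diffusion is nearly Gaussian. We use it to exclude two kinds of degeneracy. In both proofs we condition on $\xi_{T-\sigma^2}$ and assume the conclusions of Lemma~\ref{regular} at that point. We also work on the event of Lemma~\ref{approach}.

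\begin{lemma}\label{gap}
With probability $1-o(1)$, the operator $H(\xi_T)$ on $\cH$ has at most $n+1$ eigenvalues in $[0,2\sigma^4]$, counted with multiplicity.
\end{lemma}
\begin{proof}
For $Z\in\cH$ define
$$w(Z)_{ij}=\ip{S_{ij},Z_{ij}},\qquad g(Z)=w(Z)^\circ,\qquad B(Z)=-D_{w(Z)}+2\kappa^{-1}\Pi_0L_{UZ}.$$
Put $O=(1-H)^k$ and $\mathcal V_GZ=A_1Q_{g(OZ)}G$. We claim that, with probability $1-o(1)$, every unit vector $Z$ satisfies
\begin{equation}\label{uniform}
\ip{\mathcal V_GZ,(\Pi_1-\Pi_2)Z}=\tO(\zeta),\qquad \ip{\mathcal V_GZ,B(OZ)E_1}=-c_*\|g(OZ)\|_F^2+\tO(\zeta).
\end{equation}
The first estimate follows from Lemma~\ref{tools}(c) for $f(x,y,z)=\ip{Q_{g(x)}z,y}$, with $A=O$ and $A'=A_1^*(\Pi_1-\Pi_2)$, and from Lemma~\ref{regular}(b).

The mean of the second expression is $\Tr(A_1Q_{g(OZ)}A_1^*B(OZ))$. By Lemma~\ref{regular}(d) it equals $-c_*\|g(OZ)\|_F^2+O(n^{-1/3})$. To bound the fluctuation we decouple. For a symmetric bilinear map $\mathsf q$ and an independent copy $G'$ of $G$, the difference $\mathsf q(G,G)-\mathsf q(G',G')$ has the law of $2\mathsf q(G,G')$. So it suffices to bound the expected norm of the form
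$$(Z,Z')\mapsto\ip{\mathcal V_GZ,B(OZ')A_1G'}.$$
Condition on $G$ and apply Lemma~\ref{tools}(c) to $f(x,y,z)=\ip{x,B(y)z}$. We have $\|\mathcal V_G\|\leq C|G|_\infty$ and $\vartheta(O)\lesssim\zeta$. Moreover, with a further independent copy $G''$,
$$\E\,\vartheta(\mathcal V_G)^2=\E\,\vartheta(A_1Q_{g(OG'')})^2\lesssim\E|g(OG'')|_\infty^2\lesssim\zeta^2.$$
This proves \eqref{uniform}.

Suppose that there are $n+2$ eigenvalues in $[0,2\sigma^4]$. Then some unit vector $Z\perp\cZ(S)$ has $\|\Pi_i(\xi_T)Z\|_F\leq2\sigma^2$ for $i=1,2$. By Lemma~\ref{approach}(c), $\|\Pi_iZ\|_F\lesssim\sigma$. Hence $\|Z-OZ\|_F\leq k\|HZ\|_F\lesssim\sigma$.

We expand the projections at $\xi_T$ to first order. The derivative of $\Pi_1Z$ in the direction $E_1$ is $-D_{w(Z)}E_1$, up to a term of norm at most $|E_1|_\infty\|\Pi_1Z\|_F$. The derivative of $\Pi_2Z$ in the direction $E_2$ is $-2\kappa^{-1}\Pi_0(UZE_2)$. Using Lemma~\ref{approach}(c) again, we get
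$$\|(\Pi_1-\Pi_2)Z+\sigma B(OZ)E_1\|_F\lesssim\sigma^2.$$
Pair this with $\mathcal V_GZ$ and use \eqref{uniform}. It follows that $\|g(OZ)\|_F^2\lesssim\sigma$, and so $\|g(Z)\|_F\lesssim\sqrt\sigma$.

Consequently $Z=Z_u+tI+B_0+\tO(\sqrt\sigma)$ in the Frobenius norm, where $\|u\|\leq Cn^{-1/2}$ and $B_0$ is block diagonal with trace zero. By Lemma~\ref{approach}(a), every block row of $X-S$ has Frobenius norm $\tO(\zeta\sqrt n)$. Lemma~\ref{trivial} then gives $\|\Pi_2Z_u\|_F\lesssim\zeta$, and therefore $\|\Pi_2B_0\|_F\lesssim\sqrt\sigma$. On the other hand, Lemma~\ref{regular}(c) gives
$$\kappa\|\Pi_2B_0\|_F=\|[B_0,X]\|_F\geq\|[B_0,S]\|_F-\tO(\zeta\sqrt n)\|B_0\|_F\geq c\sqrt n\|B_0\|_F.$$
So $Z$ is within $\tO(\sqrt\sigma)$ of $\cZ(S)$, which is a contradiction.
\end{proof}

Let $p$ be the largest even integer not exceeding $\ell/(12\log(1/\sigma))$, and let $q=p/(p-1)$. Then
$$n^{1/p}=(1+o(1))\,\sigma^{-12}.$$
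The next lemma is a null space property. It says that a matrix which nearly commutes with $X_T$, and whose entries are small in $\ell_q$, is nearly scalar.

\begin{lemma}\label{nsp}
With probability $1-o(1)$ the following holds. If $Z\in\cH$ satisfies
$$\|Z\|_q\leq\ell,\qquad|Z|_q\leq\sigma^5,\qquad\|\Pi_2(\xi_T)Z\|_q\leq\sigma^5,$$
then $\|Z-tI\|_q<\frac12$ for some $t\in\R$.
\end{lemma}
\begin{proof}
Suppose that $Z$ is a counterexample. Put $z=Z/\sqrt n$ and $y=z-\Pi_2(\xi_T)z$, so that $y$ commutes with $X_T$. Subtract a median eigenvalue of $y$ from both $y$ and $z$. Afterwards $\tr|z|^q\leq n(C\ell)^q$ and $\tr|y|^q\geq n/9$.

Change signs if necessary. By a dyadic decomposition there is $\lambda\in[c,n^2]$, a power of two, such that the number $j$ of eigenvalues of $y$ that are at least $2\lambda$ satisfies
$$\lambda^qj\geq cn/\ell,\qquad 1\leq j\leq rn/2.$$
Let $\phi(x)=\min(1,\max(0,x/\lambda-1))$. The matrix $\phi(y)$ has $j$ eigenvalues equal to $1$ and at least $rn/2$ eigenvalues equal to $0$. Its Frobenius distance from $\R I$ is therefore at least $\sqrt{j/2}$.

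The function $\phi$ is nondecreasing and $\lambda^{-1}$-Lipschitz. The spectral decompositions of $y$ and $z$ show that $M=\phi(y)-\phi(z)$ satisfies
$$\|M\|_F^2\leq\lambda^{-1}\ip{M,y-z}\leq\lambda^{-1}\|M\|_F^{2/p}\|y-z\|_{S_q},$$
where we used $\|M\|\leq1$. Hence $\|M\|_F^2\leq\lambda^{-q}n\sigma^{5q}\lesssim j\sigma^5$.

The $q$th powers of the entries of $z$ sum to at most $Cn^{2-q/2}\sigma^{5q}$. Indeed, the diagonal blocks contribute at most $C\tr|z|^q$, which is negligible. Keep the $j'=\lceil jn/\ell^2\rceil$ largest entries on and above the diagonal, together with their conjugates, and round their real coordinates to multiples of $n^{-3}$. The standard bound for best $j'$-term approximation shows that the resulting matrix $z'$ satisfies
$$\lambda^{-1}\|z-z'\|_F\leq C\lambda^{-1}(j')^{1/2-1/q}n^{2/q-1/2}\sigma^5+Cn^{-2}\lesssim\sqrt j\,\sigma^5.$$
Put $B=\phi(z')$. Then $\|B\|\leq1$ and $\|B-\phi(y)\|_F\leq\sigma^2\sqrt j$, so the distance $\delta$ of $B$ from $\R I$ is at least $\sqrt j/2$. Since $\phi(y)$ commutes with $X_T$, Lemma~\ref{approach}(c) gives
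\begin{equation}\label{comm}
\|[B,X+\sigma A_2G]\|_F\lesssim\sigma^2\sqrt n\,\delta.
\end{equation}

For each $j$, the matrix $B$ belongs to a deterministic family of at most $\exp(Cjn/\ell)$ matrices. For a fixed $B$, the left side of \eqref{comm} is a $2\sigma$-Lipschitz function of $G$. By Lemma~\ref{regular}(c), its mean square is at least $c\sigma^2n\delta^2$. Gaussian concentration shows that \eqref{comm} has probability at most $\exp(-cnj)$. A union bound over $B$ and $j$ finishes the proof.
\end{proof}

\section{Frames with prescribed distances}

The restricted isometry constant $\delta_s(\Phi)$ is the least $\delta$ such that $\big|\|\Phi x\|^2-\|x\|^2\big|\leq\delta\|x\|^2$ for all $s$-sparse $x\in(\F^r)^n$.

\begin{theorem}\label{main}
There is an absolute constant $K$ with the following property. Fix $\F\in\{\R,\mathbb C,\HH\}$, $r\geq1$ and $\varepsilon>0$. Let $n\geq n_0(r,\varepsilon)$, $0<m<rn$ and $\gamma=m/(rn)$.
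\begin{enumerate}
\item[(i)] Suppose that $2\beta r^2\gamma(1-\gamma)\geq1+\varepsilon$. Then every admissible array $\rho$ with
$$\max_{i\neq j}|\rho_{ij}-1|\leq(\log n)^{-K}$$
is the pattern of a tight fusion frame $\Phi\in\F^{m\times rn}$ such that
\begin{equation}\label{rip}
\delta_s(\Phi)\leq C(r,\varepsilon)\sqrt{\frac{s\log(en/s)}n}+\frac1{\log n}\qquad\text{for }1\leq s\leq n.
\end{equation}
Near $\Phi^*\Phi$, the Gram matrices of the tight fusion frames with pattern $\rho$ form a smooth manifold of dimension
$$\beta m(rn-m)-\binom n2-n(r-1)\Big(1+\frac{\beta r}2\Big)+1.$$
\item[(ii)] Suppose that $2\beta r^2\gamma(1-\gamma)\leq1-\varepsilon$. Then the patterns of tight fusion frames in $\F^{m\times rn}$ form a set of Lebesgue measure zero in the affine space of admissible arrays.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), the patterns lie in a polynomial image of $\cG$. Its dimension is at most $\beta m(rn-m)\leq(1-\varepsilon)n^2/2$, which is less than $n(n-3)/2$.

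For (i), take $K=400K_0$, so that $|\rho_{ij}-1|\leq\zeta$. Fix an outcome $(S^0,X^0)=\xi_T$ for which the conclusions of Lemmas \ref{regular}, \ref{approach}, \ref{gap} and \ref{nsp} hold. A superscript $0$ marks objects evaluated at this point.

\medskip\noindent\emph{Step 1. A minimization problem.}
Write $X^0-S^0=Y_1+Y_2$ as in Lemma~\ref{approach}(a). For a suitable $\zeta'\lesssim\zeta$, the matrix $Y=(1-\zeta')(S^0+Y_1)$ satisfies $0\leq\rho_{ij}-\|Y_{ij}\|_F^2\lesssim\zeta$. To each block $Y_{ij}$ with $i<j$, add an orthogonal block of the missing length, with an independent random sign. By the Khintchine inequality, some choice of signs gives $\bar S\in\cT_\rho$ with
$$|\bar S-S^0|_\infty+\|X^0-\bar S\|_\infty\lesssim\sqrt\zeta=\sigma^{200}.$$

Let $(S,X)$ minimize
\begin{equation}\label{objective}
\|X-S\|_p+\sigma^{32}\big(|S-\bar S|_p^2+\|X-X^0\|_p^2\big)
\end{equation}
over the compact set $\cT_\rho\times\cG$, and put $\Delta=X-S$. Comparison with $(\bar S,X^0)$ gives
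$$\|\Delta\|_p\lesssim\sigma^{200},\qquad|S-\bar S|_p+\|X-X^0\|_p\lesssim\sigma^{84}.$$
Passing to the $\infty$-norms costs a factor of at most $n^{2/p}\asymp\sigma^{-24}$. Hence
\begin{equation}\label{close}
|S-S^0|_\infty+\|X-X^0\|_\infty+\|\Delta\|_\infty+\|\Pi_i-\Pi_i^0\|\lesssim\sigma^{60}.
\end{equation}
By Lemma~\ref{gap}, $H$ has at most $n+1$ eigenvalues in $[0,\sigma^4]$. We will show that $\Delta=0$. Assume the contrary.

\medskip\noindent\emph{Step 2. The multiplier.}
Choose $Z\in\cH$ with $\|Z\|_q=1$ and $n^{-2}\ip{Z,\Delta}=\|\Delta\|_p$. Put $w_{ij}=\rho_{ij}^{-1}\ip{S_{ij},Z_{ij}}$. By \eqref{smooth}, for all $Y\in\cH$,
$$\|\Delta+Y\|_p\leq\|\Delta\|_p+n^{-2}\ip{Z,Y}+\frac{p\|Y\|_p^2}{2\|\Delta\|_p}.$$
Move $S$ and $X$ along geodesics with arbitrary tangent velocities $E_1$ and $E_2$. Bound \eqref{objective} from above using this inequality, \eqref{smooth} and \eqref{acc}. At a minimum the linear term vanishes, which gives
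\begin{equation}\label{first}
|\Pi_1Z|_q+\|\Pi_2Z\|_q\leq\sigma^{32}.
\end{equation}
The quadratic term is nonnegative, which gives
\begin{equation}\label{second}
\begin{split}
\mathcal S(E_1,E_2)&:=n^{-2}\Big(\sum_{i\neq j}w_{ij}\|(E_1)_{ij}\|_F^2-2\kappa^{-1}\ip{Z,UE_2^2}\Big)\\
&\geq-\frac{p\|E_1-E_2\|_p^2}{\|\Delta\|_p}-Cp\,\sigma^{32}\big(\tn{E_1}^2+\tn{E_2}^2\big).
\end{split}
\end{equation}

Decompose $w_{ij}=w^\circ_{ij}+u_i+u_j$. We have $\sum_j\rho_{ij}w_{ij}=\req\tr(ZS)_{ii}$ and $\|S\|_\infty\leq C$. So the row averages of $w$ have $q$-norm at most $C+\zeta|w|_q$. It follows that $|u|_q+|w|_q\leq C(1+|w^\circ|_q)$. We claim that
\begin{equation}\label{wlarge}
|w^\circ|_q\geq\sigma^6,\qquad\text{and hence}\qquad1+|w|_q\leq C\sigma^{-6}|w^\circ|_q.
\end{equation}

Otherwise $|u|_q\leq C$, and $Z'=Z-Z_u$ has $\|Z'\|_q\leq C$. The off-diagonal part of $Z'$ is $\Pi_1Z+D_{w^\circ}S$, so $|Z'|_q\leq\sigma^5$. By \eqref{close}, \eqref{first} and Lemma~\ref{trivial}, we also have $\|\Pi_2^0Z'\|_q\leq\sigma^5$. Lemma~\ref{nsp} thus gives $t$ with $\|Z'-tI\|_q<\frac12$. But by Lemma~\ref{trivial},
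$$n^{-2}\ip{Z'-tI,\Delta}=\|\Delta\|_p+n^{-2}\ip{\hat u,\Delta^2}\geq(1-C\|\Delta\|_\infty)\|\Delta\|_p.$$
This contradicts H\"older's inequality, and \eqref{wlarge} follows.

\medskip\noindent\emph{Step 3. Directions nearly tangent to both manifolds.}
By Lemma~\ref{trivial}, the quadratic form of $H$ on $\cZ(S)$ is at most $C\|\Delta\|_\infty^2$ times the squared norm. Since $\dim\cZ(S)=n+1$, every eigenvalue of $H$ in $[0,\sigma^4]$ is at most $C\|\Delta\|_\infty^2$.

The operator $\Pi_1-\Pi_2$ anticommutes with $2H-1$, and its square is $4H(1-H)$. So the spectrum of $H$ in $(0,1)$ is symmetric about $\frac12$. Let $V$ be the spectral projection of $H$ for $[1-\sigma^4,1]$. We conclude that
\begin{equation}\label{tangent}
\|(\Pi_1-\Pi_2)V\|\leq C\|\Delta\|_\infty.
\end{equation}
We can write $V=H^k+H^k(1-H)\psi(H)$ with $|\psi|\leq2k+\sigma^{-4}$. Together with \eqref{close} and Lemma~\ref{regular}(a),(b) at $\xi_T$, this gives
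\begin{equation}\label{replace}
\vartheta\big(\Pi_iV-\Pi_i^0(H^0)^k\big)\lesssim\sigma^{56}.
\end{equation}

For $g\in\cW$ with $|g|_\infty\leq1$, put
$$\Gamma=(\Pi_1^0+Q^0_g)^{1/2},\qquad E_i=\Pi_iV\Gamma G.$$
These vectors are tangent at $S$ and $X$. By \eqref{tangent} and Lemma~\ref{tools}(a),
$$\E\|E_1-E_2\|_p^2\lesssim\|\Delta\|_\infty^2\lesssim\sigma^{-24}\|\Delta\|_p^2.$$
Taking expectations in \eqref{second}, we obtain
\begin{equation}\label{lower}
\E\,\mathcal S(E_1,E_2)\geq-\tO(\sigma^{32}).
\end{equation}

\medskip\noindent\emph{Step 4. A direction of descent.}
By \eqref{replace} and \eqref{close}, we may replace $E_i$ by $A_i^0\Gamma G$ and $U$ by $U^0$ in $\E\mathcal S$, with an error $\tO(\sigma^{56})(1+|w|_q)$. The resulting expression is linear in $\Gamma^2=\Pi_1^0+Q_g^0$.

By Lemma~\ref{regular}(a), the term $\Pi_1^0$ contributes
$$2\nu n^{-2}\Big(\sum_{i\neq j}w_{ij}-\ip{Z,X^0}\Big)+O(\zeta)(1+|w|_q).$$
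Since $\sum\rho_{ij}w_{ij}=\ip{Z,S}$, this is also $\tO(\sigma^{56})(1+|w|_q)$.

To treat the term $Q_g^0$, consider the two linear maps on arrays
$$g\mapsto\pi(A_1^0Q^0_{g^\circ}A_1^{0*})-c_*g^\circ,\qquad g\mapsto\kappa^{-1}\sq(A_2^0Q^0_{g^\circ}A_2^{0*}).$$
By Lemma~\ref{regular}(d), they have norm at most $Cn^{-1/3}$ from $|\cdot|_2$ to $|\cdot|_2$ and $\|\cdot\|_2$ respectively. By \eqref{pisq}, their norms for the exponent $\infty$ are at most $C$. Riesz--Thorin interpolation, which holds also for Schatten classes, bounds their norms for the exponent $p$ by $Cn^{-2/(3p)}\leq C\sigma^8$. Altogether,
$$\E\mathcal S\leq c_*n^{-2}\sum_{i\neq j}w_{ij}g_{ij}+\big(C\sigma^8|g|_p+\tO(\sigma^{56})\big)(1+|w|_q).$$

Choose an array $f$ with $|f|_p=1$ and $n^{-2}\sum f_{ij}w^\circ_{ij}=|w^\circ|_q$. Take $g=-c\sigma^{24}f^\circ$, with $c$ so small that $|g|_\infty\leq1$. By \eqref{wlarge},
$$\E\mathcal S\leq(-c\sigma^{24}+C\sigma^{26})|w^\circ|_q\leq-c\sigma^{30}.$$
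This contradicts \eqref{lower}. Therefore $\Delta=0$, and $X\in\cT_\rho\cap\cG$.

\medskip\noindent\emph{Step 5. Properties of the frame.}
The matrix $I+\mu X$ is the Gram matrix of a tight fusion frame $\Phi$ with pattern $\rho$. Since $\mu\asymp n^{-1/2}$, Lemma~\ref{approach}(b) and \eqref{close} give \eqref{rip}.

The common normal space of the two manifolds at $X$ is $\ker H$. It contains $\cZ(X)$ and has dimension at most $n+1$, so it equals $\cZ(X)$. Let $(S',X')\in\cT_\rho\times\cG$ tend to $(X,X)$, and put $\Delta'=X'-S'$. By Lemma~\ref{trivial}, the component of $\Delta'$ in $\cZ(S')$ is $O(\|\Delta'\|_F^2)$. Its component in $\cZ(X)$ is therefore $o(\|\Delta'\|_F)$.

Thus, near $(X,X)$, the matrix $\Delta'$ vanishes exactly when its projection onto $\cZ(X)^\perp$ does. This projection is a submersion at $(X,X)$. Its zero set is locally a manifold of dimension $\dim\cT_\rho+\dim\cG-\dim\cH+n+1$, which is the stated number.
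\end{proof}

\section{Optimal packings and stable reconstruction}

The inequality $2d\gamma(1-\gamma)>1$ says that the redundancy $rn/m$ lies in the open interval
$$I_d=\Big(d-\sqrt{d^2-2d},\ d+\sqrt{d^2-2d}\Big).$$
For $x\in(\F^r)^n$ let $\|x\|_{2,1}$ be the sum of the Euclidean norms of its blocks, and let $x|_s$ keep its $s$ largest blocks. For quaternion signals, $\|\cdot\|_{2,1}$ is the $\ell_1$ norm used in \cite{BB}.

\begin{corollary}\label{cor}
Fix $\F$ and $r$ with $d=\beta r^2\geq3$, and a compact set $I\subset I_d$. There are $c,C>0$ such that the following hold for all large $n$ and every $m$ with $rn/m\in I$.
\begin{enumerate}
\item[(a)] There is an equichordal tight fusion frame of $n$ subspaces of dimension $r$ in $\F^m$.
\item[(b)] For every regular graph on $n$ vertices, neither empty nor complete, there is a tight fusion frame with these parameters and exactly two chordal distances. The smaller distance occurs precisely on the edges of the graph.
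\item[(c)] The frames $\Phi$ in (a) and (b) can be chosen so that, for all $1\leq s\leq cn$, all $x$ and all $y$ with $\|y-\Phi x\|\leq\eta$, every minimizer $x^\#$ of $\|z\|_{2,1}$ subject to $\|y-\Phi z\|\leq\eta$ satisfies
$$\|x^\#-x\|\leq\frac C{\sqrt s}\|x-x|_s\|_{2,1}+C\eta.$$
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\rho_{ij}=1$ in Theorem~\ref{main}. For (b), let the graph have degree $D$ and adjacency matrix $(a_{ij})$, and take
$$\rho_{ij}=1+(\log n)^{-K}\Big(a_{ij}-\frac D{n-1}\Big).$$
For (c), the bound \eqref{rip} gives $\delta_{2s}\leq\frac13$ when $s\leq cn$. Eldar and Mishali \cite{EM} proved that a real matrix with block constant $\delta_{2s}<\sqrt2-1$ satisfies the stated estimate, with $C$ depending only on $\delta_{2s}$. Apply their result to the real representation of $\Phi$.
\end{proof}

Part (a) gives optimal packings in the real Grassmannians of each fixed rank $r\geq2$, with no divisibility condition on $m$ or $n$. For $\F=\HH$ and $r=1$ it gives tight simplices for all large $n$ with $n/m$ in a compact subset of $(4-2\sqrt2,4+2\sqrt2)$. This is the asymptotic range predicted by the parameter count of \cite{CKM}.

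Theorem~\ref{main}(ii) concerns generic patterns, and it does not exclude special frames below the threshold. Our proof is probabilistic and gives no explicit matrices. It also does not cover the critical case $2\beta r^2\gamma(1-\gamma)\to1$. We expect that the radius $(\log n)^{-K}$ can be replaced by a constant depending on $r$ and $\varepsilon$, but we have not proved this.

\end{document}
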